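# Sharp dimension exponents for the selection of solutions by the gradient-projection and forward-backward algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S\subset\mathbb R^n$ be compact and convex, let $K$ be a compact set of starting points disjoint from $S$, and let $R$ be a nonexpansive retraction onto $S$. We ask how closely the limit of an unregularized algorithm can follow $R$ on $K$, when the algorithm runs on a problem in $\mathbb R^N\supset\mathbb R^n$ with solution set $S$. Step sizes are constant and at most half the critical value. For the gradient-projection algorithm, the least possible error is $O(N^{-1}\log N)$. For the forward-backward algorithm for zeros of the sum of two monotone operators, it is $O(N^{-3/2}\log^{9/2}N)$. Neither exponent can be improved: for every $\eta>0$, there are a retraction of $\mathbb R^3$ onto a polytope and a finite set $K$ for which the errors are at least $cN^{-1-\eta}$ and $cN^{-3/2-\eta}$. The second lower bound holds for all averaged mappings with a fixed averagedness constant. Thus, in every fixed dimension $N\ge3$, some nonexpansive retractions cannot be approximated by either algorithm. In large dimensions, monotone inclusions also select solutions in ways that convex minimization cannot match.

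**MSC:** 47H09; 47H05; 90C25

**Keywords:** gradient-projection algorithm; forward-backward algorithm; constrained convex minimization; maximal monotone operator; nonexpansive retraction; implicit bias

## 1 Introduction

All spaces in this paper are Euclidean, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We use the following operators.

- $T$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. It is $\lambda$-averaged, where $0<\lambda<1$, if $T=(1-\lambda)I+\lambda V$ with $V$ nonexpansive.
- $R$ is a retraction onto $S$ if it takes values in $S$ and fixes every point of $S$.
- $A$ is $\alpha$-inverse strongly monotone ($\alpha$-ism), where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$.
- $P_C$ is the metric projection onto a closed convex set $C$, and $J_r=(I+rB)^{-1}$ is the resolvent of a maximal monotone operator $B$.

The first problem we consider is to minimize over $C$ a convex function $g:\mathbb R^N\to\mathbb R$ with $L$-Lipschitz gradient. The gradient-projection algorithm iterates

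$$T=P_C(I-\beta\nabla g),\qquad 0<\beta\le 1/L. \tag{1.1}$$

The second problem is to find a point of $(A+B)^{-1}0$, where $A:\mathbb R^N\to\mathbb R^N$ is $\alpha$-ism and $B$ is maximal monotone. The forward-backward algorithm iterates

$$T=J_r(I-rA),\qquad 0<r\le\alpha. \tag{1.2}$$

Every mapping (1.1) is of the form (1.2). In both cases the solution set is $\operatorname{Fix}(T)$. If it is nonempty, then $T^\infty x=\lim_k T^kx$ exists, and the *limit map* $T^\infty$ is a nonexpansive retraction onto it [2].

In 2000, Moudafi [3] showed that a viscosity term, given by a contraction $f$, selects the solution $q=P_{\operatorname{Fix}(T)}f(q)$. In 2015, Tian, Jiao and Liou [1] composed the steps (1.1) and (1.2) and added viscosity and Tikhonov terms. They regard regularization as the means of singling out one solution among many. This raises a question: without regularization, which selections can the two algorithms make, and do they differ in this respect?

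If the solution set is affine, gradient descent selects the projection of the starting point (see [4, 5]). In 2020, Dauber *et al.* [6] showed that no fixed strongly convex regularizer describes gradient descent on all convex problems. In 2026, Goujon [7] and Murari *et al.* [8] proved that compositions of simple nonexpansive layers approximate all nonexpansive maps. There the layers vary from step to step and the width is unrestricted. As for dimension, Alexander [9] showed that a nonexpansive map of $\mathbb R^n$ can be carried out by a continuous contracting motion in $\mathbb R^{2n}$. Belk and Connelly, and Cheng *et al.*, showed that $2n$ is optimal for $n\ge2$ (see [10]). We show that no fixed dimension suffices when a single averaged mapping is iterated, and we find the exponents of the trade-off between dimension and accuracy.

Let $S\subset\mathbb R^n$ be nonempty, compact, and convex. Let $K\subset\mathbb R^n\setminus S$ be nonempty and compact, and let $R:\mathbb R^n\to S$ be a nonexpansive retraction. Regard $\mathbb R^n$ as a subspace of $\mathbb R^N$, and put

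$$e_N^{\rm GP}=\inf_T\ \max_{x\in K}\|T^\infty x-Rx\|, \tag{1.3}$$

where $T$ runs over all mappings (1.1) on $\mathbb R^N$ with $\operatorname{Fix}(T)=S$. Define $e_N^{\rm FB}$ in the same way from (1.2). We prove that, for all such data,

$$e_N^{\rm GP}=O(N^{-1}\log N),\qquad e_N^{\rm FB}=O(N^{-3/2}\log^{9/2}N).$$

We also prove that, for every $\eta>0$, there are data in $\mathbb R^3$ with

$$e_N^{\rm GP}\ge cN^{-1-\eta},\qquad e_N^{\rm FB}\ge cN^{-3/2-\eta}.$$

We know of no earlier bounds for these quantities.

In our examples, $R$ carries a polygon to a rotated parallel copy. This forces the iterates to have almost orthogonal increments, like a Brownian path, which needs many dimensions. Nonexpansiveness controls the error in each inner product separately. The descent of a convex objective also controls sums of these errors, and this is why the exponents differ.

Several ingredients are borrowed. We use rigid configurations as in [10], the semicircular motion of [9], and rotation into new coordinates as in Hundal's example [11]. We also use Moreau's catching-up scheme [12], convex functions built from nested sets (compare [13]), and the trace bound for the rank (see [14]). Keeping low frequencies and thinning high ones is familiar from nonlinear trigonometric approximation [15], and the thinning is done by Maurey's sampling argument.

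Section 2 contains the lemmas. Section 3 proves the lower and upper bounds and applies them to the split feasibility problem, the fixed point problem, and the composite step of [1]. Section 4 concludes.

We use the following notation.

1. $c$ and $M$ are positive constants that may change from line to line.
2. $\mathbb C^k$ is a real space with $\langle u,v\rangle=\operatorname{Re}(u,v)$, where $(u,v)=\sum u_j\overline{v_j}$.
3. A dot denotes $d/dt$, and $\partial=\partial_t+\partial_{t'}$.

## 2 Preliminaries

We first collect some known facts.

**Lemma 2.1**

(i) [2] *$A$ is $\alpha$-ism if and only if $I-2\alpha A$ is nonexpansive. A composition of $q$ mappings that are $\frac12$-averaged is $\frac q{q+1}$-averaged. In particular, (1.1) and (1.2) are $\frac23$-averaged.*

(ii) [2] *If $T$ is $\lambda$-averaged and $Ts=s$, then $T^ku$ converges to a fixed point for every $u$, and*
$$\|Tu-s\|^2\le\|u-s\|^2-\tfrac{1-\lambda}{\lambda}\|Tu-u\|^2.$$

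(iii) [16] *A nonexpansive mapping defined on a subset of a Euclidean space has a nonexpansive extension to the whole space. By (i), the same holds for $\alpha$-ism operators.*

(iv) [17] *The mapping (1.1) satisfies, for all $u\in\mathbb R^N$ and $z\in C$,*
$$2\beta\,(g(Tu)-g(z))\le\|u-z\|^2-\|Tu-z\|^2.$$

The next lemma makes one operator perform several motions in turn.

**Lemma 2.2** *Let $S\subset X$ be nonempty, closed, and convex. Let $A_1,\dots,A_q:X\to X$ be ism operators vanishing on $S$, with $A_q=I-P_S$. Fix $K\subset X$ and $\varepsilon,\tau_1,\dots,\tau_q>0$. Suppose that for each $x\in K$ there are $y_x\in S$ and curves $z_j:[0,\tau_j]\to X$, bounded uniformly in $x$, such that*

$$\dot z_j=-A_jz_j,\qquad A_iz_j=0\quad(i<j),$$

$$\|x-z_1(0)\|+\sum_{j<q}\|z_j(\tau_j)-z_{j+1}(0)\|+\|z_q(\tau_q)-y_x\|\le\varepsilon.$$

*Then, for small $\eta>0$, the operator $A=\sum_j\eta^jA_j$ is $1$-ism, $A^{-1}0=S$, and $T=I-A$ satisfies $\|T^\infty x-y_x\|\le2\varepsilon$ on $K$.*

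*Proof* If every $A_j$ is $\alpha$-ism, the Cauchy–Schwarz inequality shows that $A$ is $(\alpha/\sum\eta^j)$-ism. Also $\langle Au,u-P_Su\rangle\ge\eta^q\|u-P_Su\|^2$, so $A^{-1}0=S$.

We have $Tz_j(t)=z_j(t+\eta^j)+O(\eta^{j+1})$. Since $T$ is nonexpansive, $\lfloor\tau_j/\eta^j\rfloor$ iterations follow $z_j$ with an added error $O(\eta)$. Hence some iterate of $x$ is within $\varepsilon+O(\eta)$ of the fixed point $y_x$, and so are all later iterates. □

If $A_j=I-P_{C_j}$, the solution of $\dot z=-A_jz$ from $u$ runs along the segment towards $P_{C_j}u$. If the sets decrease and $u\in C_{j-1}$, this segment lies in all earlier sets. So a product of projections onto decreasing convex sets supplies curves for Lemma 2.2, with arbitrarily small gaps.

We say that a map $x\mapsto y_x$ from $K$ to $S$ has *margin* $\sigma\in(0,1]$ if, for all $x,x'\in K$ and $s\in S$,

$$\|x-x'\|^2-\|y_x-y_{x'}\|^2\ge\sigma\|x-x'\|^2,\qquad \|x-s\|^2-\|y_x-s\|^2\ge\sigma. \tag{2.1}$$

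**Lemma 2.3** *Let $K$ and $S$ be compact subsets of the ball of radius $\rho$ about $0$ in $\mathbb R^n$, with $S$ convex. Let $x\mapsto y_x$ have margin $\sigma$, and let $0<\delta\le\frac12$. Then there are compact convex sets $C_1\supset\dots\supset C_q=S$, in a space containing $\mathbb R^n$ of dimension at most $Mn\sigma^{-1}\log(1/\delta)$, such that*

$$\|P_{C_q}\cdots P_{C_1}x-y_x\|\le\delta,\qquad\forall x\in K.$$

*The constant $M$ depends only on $\rho$.*

*Proof* All constants in this proof depend only on $\rho$. Put

$$d_x=x-y_x,\qquad \bar x=\tfrac12(x+y_x),\qquad b(x,x')=\langle d_x,\bar x-\bar x'\rangle.$$

Then (2.1) reads

$$b(x,x')+b(x',x)\ge\tfrac\sigma2\|x-x'\|^2,\qquad\langle d_x,\bar x-s\rangle\ge\tfrac\sigma2. \tag{2.2}$$

The vectors $f_x=(d_x,\langle d_x,\bar x\rangle)+i(-\bar x,1)\in\mathbb C^{n+1}$ satisfy

$$\langle if_x,f_{x'}\rangle=b(x,x')-b(x',x). \tag{2.3}$$

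Let $\Lambda_0=1+\max\|f_x\|$ and $F_x(\psi)=\big(e^{i\psi}f_x,\sqrt{\Lambda_0^2-\|f_x\|^2}\big)$. This vector has norm $\Lambda_0$ and is $M$-Lipschitz in $x$.

In the first step, we construct a curve $p_x$ for each $x$. Let $\kappa=c_1\sigma\le1/25$, with $c_1$ to be chosen. Let $\mu_l=\mu_1(1+\kappa)^{l-1}$ for $1\le l\le k$, normalized by $\sum\mu_l=1$, and put $\mathbf 1=(\sqrt{\mu_l})_l$. For $0\le t\le k$, define $v(t)\in\mathbb C^k$ by

$$v_l(t)=\tfrac12\sqrt{\mu_l}\,\big(1-e^{i\pi(t-l+1)}\big)\qquad(l-1\le t\le l),$$

with $v_l=0$ before this interval and $v_l=\sqrt{\mu_l}$ after it. Then $\tau(t):=\langle v(t),\mathbf 1\rangle$ equals $\|v(t)\|^2$. Put

$$\nu=\mu_1+\kappa\tau,\qquad \dot\psi=-\dot\tau/(2\nu),\qquad\psi(0)=0.$$

Since $\nu(l-1)=\mu_l$, we have $0\le\dot\tau\le2\nu$ and $\|\dot v\|\le2\sqrt\nu$.

With orthonormal vectors $e_0,e_1,\dots$, define

$$u(l+a)=\cos\tfrac{\pi a}2\,e_l+\sin\tfrac{\pi a}2\,e_{l+1}\qquad(l=0,1,\dots;\ 0\le a\le1).$$

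For $t\le t'$, both $\langle u(t),u(t')\rangle$ and $\langle\dot u(t),u(t')\rangle$ are nonnegative, and both vanish if $t'\ge t+2$. Let $\chi(t)=(u(t/4),u(t/4+1/2))$. If $0\le t'-t\le2$, then in one of these two components the two arguments lie in a common interval $[l,l+1]$. Therefore

$$\langle\dot\chi(t),\chi(t')\rangle\ge(t'-t)/11\qquad(0\le t'-t\le2). \tag{2.4}$$

Identify $s\in\mathbb R^n$ with $(s\otimes\mathbf 1,0,0)$. For a constant $\Lambda$ to be chosen, set

$$p_x(t)=\Big(x\otimes\mathbf 1-d_x\otimes v(t),\ \ \sqrt{\nu(t)}\,F_x(\psi(t))\otimes u(t),\ \ \Lambda\sqrt{\nu(t)}\,\chi(t)\Big).$$

These curves lie in a space of dimension $O(nk)$. They satisfy

$$\|p_x(0)-x\|^2=\mu_1(\Lambda_0^2+2\Lambda^2),\qquad P_Sp_x(k)=y_x. \tag{2.5}$$

In the second step, we show that, for nonintegral $t$,

$$\langle\dot p_x(t),z-p_x(t)\rangle\ge0,\qquad\forall z\in C(t):=\overline{\operatorname{conv}}\big(S\cup\{p_{x'}(t'):x'\in K,\ t'\ge t\}\big). \tag{2.6}$$

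Take $z=p_{x'}(t')$, put $h=t'-t$, and write the inner product as $G_1+G_2+G_3$, according to the three components. Then

$$G_1=\dot\tau\langle d_x,\bar x-x'\rangle+\langle d_x,d_{x'}\rangle\langle\dot v(t),v(t')\rangle,$$

$$G_3=\Lambda^2\Big[\tfrac{\dot\nu}2\sqrt{\nu(t')/\nu(t)}\,\langle\chi(t),\chi(t')\rangle+\sqrt{\nu(t)\nu(t')}\,\langle\dot\chi(t),\chi(t')\rangle-\dot\nu\Big].$$

Case 1. $0\le h\le2$. At $h=0$ we have $G_1=\dot\tau\,b(x,x')$ and, by (2.3),

$$G_2=-\tfrac{\dot\tau}2\big(b(x,x')-b(x',x)\big)-\tfrac{\kappa\dot\tau}4\|F_x-F_{x'}\|^2.$$

By (2.2), $G_1+G_2\ge0$ at $h=0$ if $c_1$ is small. On $[t,t+2]$, the first two components have speed at most $M\sqrt{\nu(t)}$. Hence $G_1+G_2\ge-M\nu(t)h$, with $M$ independent of $\Lambda$ and $c_1$.

Since $\langle\chi(t),\chi(t')\rangle\ge2-h$, (2.4) gives

$$G_3\ge\Lambda^2\nu(t)h\,(1/11-\kappa)\ge\Lambda^2\nu(t)h/20.$$

We fix $\Lambda$ so large that $G_1+G_2+G_3\ge0$.

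Case 2. $h\ge2$. Now $\langle\dot v(t),v(t')\rangle=\dot\tau$, so

$$G_1+G_2+G_3\ge\dot\tau\big[\langle d_x,\bar x-y_{x'}\rangle-\kappa(\Lambda_0^2/2+\Lambda^2)\big].$$

This is nonnegative by (2.2) if $c_1$ is small. The same bound holds for $z=s\in S$, with $s$ in place of $y_{x'}$. This proves (2.6).

In the third step, we discretize. Put $t_j=jk/J$, $z_0=x$, $z_j=P_{C(t_j)}z_{j-1}$, and

$$E_j=z_j-p_x(t_j),\qquad \Delta_j=p_x(t_j)-p_x(t_{j-1}).$$

Since $p_x(t_j)\in C(t_j)$, we have $\langle z_j-z_{j-1},E_j\rangle\le0$. Integrating (2.6) over $[t_{j-1},t_j]$ with $z=z_j$ gives $\langle\Delta_j,E_j\rangle\ge-\frac12\|\Delta_j\|^2$. Hence

$$\|E_j\|^2\le\|E_{j-1}\|^2+\|\Delta_j\|^2.$$

By (2.5), some $k=O(\sigma^{-1}\log(1/\delta))$ gives $\|E_0\|\le\delta/2$. Also $\sum\|\Delta_j\|^2\to0$ uniformly in $x$ as $J\to\infty$. So $\|P_Sz_J-y_x\|\le\|E_J\|\le\delta$ for large $J$. The sets $C(t_1),\dots,C(t_J),S$ have the required properties. □

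The last lemma is the source of the exponent $3/2$.

**Lemma 2.4** *Let $\varepsilon>0$ be small and $\ell=\log(1/\varepsilon)$. There is a smooth curve $W$ on $[0,2\ell]$, in a space of dimension $O(\varepsilon^{-2/3}\ell)$, with $W(0)=0$ and $\|\dot W\|+\|\ddot W\|=O(\varepsilon^{-2})$, such that*

$$E(t,t'):=\langle W(t),W(t')\rangle-e^{-(t'-t)/2}+e^{-(t'+t)/2}$$

*satisfies*

$$|E|+(t+\varepsilon)|\partial E|\le M\varepsilon\ell\qquad(0\le t\le t'\le2\ell). \tag{2.7}$$

*Proof* For $\omega\in\mathbb R$ and $\lambda\ge\frac12$, put $\varrho=\sqrt{\omega^2+\lambda^2}$ and

$$\phi(t)=e^{i\omega t}-e^{-\lambda t},\qquad k(t,t')=\langle\phi(t),\phi(t')\rangle,\qquad d\mu=\frac{\lambda\,d\omega\,d\lambda}{\pi\varrho^4}.$$

For $a\ge0$ we have

$$\psi_\lambda(a):=\int_{\mathbb R}\frac{\lambda\cos\omega a}{\pi\varrho^4}\,d\omega=\frac{(1+\lambda a)e^{-\lambda a}}{2\lambda^2},\qquad\int_{1/2}^\infty\psi_\lambda(a)\,d\lambda=e^{-a/2}.$$

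So $\mu$ has mass one. Expanding $k$ and integrating in $\omega$ gives $\psi_\lambda(t'-t)-\psi_\lambda(t'+t)$. Thus

$$\int k\,d\mu=e^{-(t'-t)/2}-e^{-(t'+t)/2}. \tag{2.8}$$

The operator $\partial$ annihilates the term $\cos\omega(t'-t)$ of $k$. Therefore

$$|k|\le4,\qquad|\partial k|\le4\varrho e^{-\lambda t},\qquad t|\partial k|\le2\varrho/\lambda. \tag{2.9}$$

Polar coordinates give, for $F>0$,

$$\int_{\varrho>F}\frac\varrho\lambda\,d\mu\le\frac1F,\qquad\int_{\varrho\le1/\varepsilon}\varrho\,d\mu=O(\ell). \tag{2.10}$$

Take $F=\varepsilon^{-2/3}$ and split (2.8) into three ranges.

We discard the range $\varrho>1/\varepsilon$. By (2.9) and (2.10), it contributes $O(\varepsilon)$ to $|E|+t|\partial E|$. Its contribution to $\partial E$ is $O(\ell)$, because this is true of the whole integral (2.8) and of the part $\varrho\le1/\varepsilon$.

On the range $\varrho\le F$, regard $\phi$ as a curve in $L^2(\mu)$. Its $j$th derivative has norm at most $2F^j$. Its Taylor polynomial $W_1$ at $0$, of degree $\lceil20F\ell\rceil$, therefore approximates it within $\varepsilon^3$ in $C^2[0,2\ell]$. The values of $W_1$ span a space of dimension $O(F\ell)$.

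On the remaining range, put $Z=\int(\varrho/\lambda)\,d\mu\le1/F$. Draw $J=\lceil F\rceil$ independent points $(\omega_j,\lambda_j)$ with law $\varrho\,d\mu/(Z\lambda)$, and set

$$W_2=\Big(\sqrt{Z\lambda_j/(J\varrho_j)}\;\phi_j\Big)_{j\le J}.$$

The expectation of $\langle W_2(t),W_2(t')\rangle$ is the corresponding part of (2.8). By (2.9), the variables $(\lambda/\varrho)k$ and $(\lambda/\varrho)(t+\varepsilon)\partial k$ are bounded by $6$. By Hoeffding's inequality [18], each empirical mean deviates from its expectation by more than $a$ with probability at most $2e^{-Ja^2/72}$.

These variables are Lipschitz in $(t,t')$ with constant $\varepsilon^{-O(1)}$. A union bound over a grid of $\varepsilon^{-O(1)}$ points therefore gives a sample that contributes at most $MZ\sqrt{\ell/J}\le M\varepsilon\sqrt\ell$ to the left side of (2.7), for all $t\le t'$. The curve $W=(W_1,W_2)$ has all the stated properties. □

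## 3 Main results

We begin with the examples. Let $m\ge8$ be divisible by $4$. Put $\theta=2\pi/m$, and define $h>0$ by $2h^2=\sin\theta$. In $\mathbb R^3=\mathbb C\times\mathbb R$, let

$$x_a=(e^{ia\theta},h),\qquad y_a=(e^{i(a+1)\theta},-h)\qquad(a\in\mathbb Z/m\mathbb Z).$$

Let $K_m$ be the set of the $x_a$, and let $S_m$ be the convex hull of $0$ and the $y_a$. These sets are disjoint. For $j=b-a$, we have

$$\langle y_a-x_a,y_b\rangle=\sin\theta+\cos j\theta-\cos(j+1)\theta=\sin\theta+2\sin\tfrac\theta2\,\sin(j+\tfrac12)\theta\ge0. \tag{3.1}$$

Equality holds for $j=-m/4$ and $j=-m/4-1$. We call these two values of $j$ *tight*.

Also $\langle x_a,x_b\rangle=\langle y_a,y_b\rangle$ for all $a,b$. Hence the map that sends $x_a$ to $y_a$ and fixes $S_m$ is nonexpansive. Extending it by Lemma 2.1(iii) and composing with $P_{S_m}$ gives a nonexpansive retraction $R_m$. Finally, put

$$\gamma_m=\log_2\big(2+2\sin(\pi/m)\big).$$

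Then $\gamma_8<1.47$, and $\gamma_m$ decreases to $1$.

**Theorem 3.1** *Let $N\ge3$, and let $T:\mathbb R^N\to\mathbb R^N$ fix every point of $S_m$.*

(a) *If $T$ is $\lambda$-averaged, then*
$$\max_a\|T^\infty x_a-y_a\|\ge c(m,\lambda)\,N^{-3\gamma_m/2}.$$

(b) *If $T$ is of the form (1.1), then*
$$\max_a\|T^\infty x_a-y_a\|\ge c(m)\,(N\log N)^{-\gamma_m}.$$

*Proof* Constants depend only on $m$ and $\lambda$, where $\lambda=2/3$ in (b). Let $\varepsilon>0$ be any upper bound for the maximum. We may assume that $\varepsilon$ is small. Write $p_a(t)=T^tx_a$ for $t=0,1,\dots$.

In the first step, we find inner products that are almost constant. The distances $\|p_a(t)\|$ and $\|p_a(t)-p_b(t)\|$ are nonincreasing, and their limits are within $2\varepsilon$ of their initial values. With Lemma 2.1(ii), this gives

$$\langle p_a(t),p_b(t)\rangle=\langle x_a,x_b\rangle+O(\varepsilon),\qquad\|p_a(t+1)-p_a(t)\|^2=O(\varepsilon). \tag{3.2}$$

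If $j$ is tight and $s=y_{b+j}$, then $\|x_b-s\|=\|y_b-s\|$. The same argument gives

$$\langle p_b(t),s\rangle=\langle x_b,s\rangle+O(\varepsilon). \tag{3.3}$$

The two such vectors $s$ span the plane in $\mathbb R^3$ orthogonal to $x_b-y_b$.

Now let $b-a$ be tight. By (3.1), $\langle x_a,y_b\rangle=\langle y_a,y_b\rangle=\langle x_a,x_b\rangle$. So $x_a$ lies in that plane, and (3.3) holds for $s=x_a$. For $t\le t'$, nonexpansiveness gives

$$\|T^\infty x_a-T^\infty x_b\|\le\|p_a(t)-p_b(t')\|\le\|x_a-p_b(t'-t)\|.$$

The squares of both outer terms are $\|x_a-x_b\|^2+O(\varepsilon)$. Hence

$$\langle p_a(t),p_b(t')\rangle=\langle x_a,x_b\rangle+O(\varepsilon)\qquad(b-a\text{ tight},\ t\le t'). \tag{3.4}$$

In the second step, we average over the polygon. Let $\hat p_q=\frac1m\sum_ae^{-iqa\theta}p_a\in\mathbb C^N$. Then

$$\Pi_j(t,t'):=\frac1m\sum_a\langle p_a(t),p_{a+j}(t')\rangle=\sum_qe^{iqj\theta}\big(\hat p_q(t'),\hat p_q(t)\big).$$

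By (3.2), $\Pi_j(t,t)=h^2+\cos j\theta+O(\varepsilon)$ for all $j$. Thus, up to $O(\varepsilon)$, we have $\|\hat p_0\|^2=h^2$, $\|\hat p_{\pm1}\|^2=\frac12$, and $\|\hat p_q\|^2=0$ for the other $q$. Put

$$\xi=\frac{\hat p_0}{2h},\qquad\zeta=\sqrt2\,\hat p_1,\qquad\sigma(t,t')=\|\xi(t)-\xi(t')\|^2,\qquad w(t,t')=(\zeta(t'),\zeta(t)).$$

Then

$$\Pi_j=h^2-\sigma\sin\theta+\operatorname{Re}(e^{ij\theta}w)+O(\varepsilon). \tag{3.5}$$

For $t\le t'$ and both tight $j$, (3.4) now gives

$$\operatorname{Re}\big(e^{ij\theta}(1-w)\big)=-\sigma\sin\theta+O(\varepsilon).$$

For these $j$, (3.1) gives $\operatorname{Re}(e^{ij\theta}(1-e^{i\theta}))=-\sin\theta$. The two real equations are independent, so

$$w(t,t')=1-(1-e^{i\theta})\,\sigma(t,t')+O(\varepsilon)\qquad(t\le t'). \tag{3.6}$$

Let $\Delta$ and $\Delta'$ denote increments over two time intervals, the first ending no later than the second begins. Put $\kappa=|1-e^{i\theta}|=2\sin(\pi/m)$. Taking differences in (3.6), we obtain

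$$(\Delta'\zeta,\Delta\zeta)=2(1-e^{i\theta})\langle\Delta'\xi,\Delta\xi\rangle+O(\varepsilon),\qquad\|\Delta\zeta\|^2=\kappa^2\|\Delta\xi\|^2+O(\varepsilon). \tag{3.7}$$

In the third step, we show that $\xi$ has many increments of a given size. By (3.7) and the Cauchy–Schwarz inequality,

$$2|\langle\Delta'\xi,\Delta\xi\rangle|\le\tfrac\kappa2\big(\|\Delta\xi\|^2+\|\Delta'\xi\|^2\big)+O(\varepsilon).$$

So, for a suitable $M_0$, the function $\tilde\sigma=\sigma+M_0\varepsilon$ satisfies

$$\tilde\sigma(t,t'')\le(1+\tfrac\kappa2)\big(\tilde\sigma(t,t')+\tilde\sigma(t',t'')\big)\qquad(t\le t'\le t''). \tag{3.8}$$

Let $\delta$ be small, with $\delta\ge M_1\varepsilon$ for a large constant $M_1$. Put $t_0=0$, and let $t_{l+1}$ be the first $t>t_l$ with $\sigma(t_l,t)\ge\delta$. Since $\xi$ converges, this process stops at some $t_k$. By (3.2),

$$\delta\le\sigma(t_l,t_{l+1})\le2\delta.$$

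For large $t$ we have $\sigma(t_k,t)<\delta$ and $\sigma(0,t)=1+O(\varepsilon)$. Merging the $k+1$ intervals in pairs by (3.8) gives

$$\tfrac12\le3\delta\,(2+\kappa)^{\lceil\log_2(k+1)\rceil}.$$

Hence

$$k\ge c\,\delta^{-1/\gamma_m}. \tag{3.9}$$

In the fourth step, we prove (a). Take $\delta=\varepsilon^{2/3}$. Let $G$ be the Gram matrix of the $k$ increments of $\xi$, and let $H$ be the Hermitian Gram matrix of those of $\zeta$. By (3.7), up to $O(\varepsilon)$ in each entry,

$$\operatorname{Re}H=2(1-\cos\theta)G,\qquad|\operatorname{Im}H_{lj}|=2\sin\theta\,|G_{lj}|\quad(l\ne j).$$

Both $H$ and $\overline H$ are positive semidefinite. In the Frobenius norm, it follows that

$$0\le\operatorname{tr}(H\overline H)=\|\operatorname{Re}H\|_F^2-\|\operatorname{Im}H\|_F^2.$$

Therefore

$$\|G-\operatorname{diag}G\|_F\le\tan\tfrac\theta2\,\|G\|_F+O(k\varepsilon).$$

Since $\tan(\theta/2)<1/2$, we get $\|G\|_F\le4\delta\sqrt k+O(k\varepsilon)$. By (3.9),

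$$N\ge\operatorname{rank}G\ge\frac{(\operatorname{tr}G)^2}{\|G\|_F^2}\ge c\min\{k,\delta^2/\varepsilon^2\}\ge c\,\varepsilon^{-2/(3\gamma_m)}.$$

This proves (a).

Finally, we prove (b). Put

$$D(t,t')=\frac1m\sum_a\|p_a(t)-p_{a-m/4}(t')\|^2.$$

For $t\le t'$, we use (3.4), and then (3.5) and (3.6) with $j=m/4$, to get

$$D(t,t')=2+O(\varepsilon),\qquad D(t',t)=2+4\sigma(t,t')\sin\theta+O(\varepsilon). \tag{3.10}$$

The point $0$ minimizes $g$ on $C$, and $g(p_b(t))$ is nonincreasing for $t\ge1$. So for $t<t'$, two applications of Lemma 2.1(iv) give

$$\begin{aligned}\|p_a(t+1)-p_b(t')\|^2-\|p_a(t)-p_b(t')\|^2&\le2\beta\big(g(p_b(t'))-g(p_a(t+1))\big)\\&\le2\beta\big(g(p_b(t+1))-g(0)\big)\\&\le\|p_b(t)\|^2-\|p_b(t+1)\|^2.\end{aligned}$$

The last terms are nonnegative and have sum $O(\varepsilon)$. Thus the positive variation of $D(\cdot,t')$ on $[0,t']$ is $O(\varepsilon)$. Its net change is $O(\varepsilon)$ by (3.10), so its total variation is $O(\varepsilon)$.

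Take $\delta=M_1\varepsilon$, and keep only the first $k$ intervals, with $k$ of order $\varepsilon^{-1/\gamma_m}$. Define

$$Q_{lj}=D(t_{l+1},t_j)-D(t_l,t_j)\qquad(0\le l,j<k).$$

Expanding the squared norms shows that $\operatorname{rank}Q\le mN+1$. By (3.10) and the variation bound, for large $M_1$,

$$Q_{jj}-\sum_{l<j}|Q_{lj}|\ge4\delta\sin\theta-O(\varepsilon)\ge\varepsilon.$$

Consider the $2^k$ sums of subsets of the rows of $Q$. If $j$ is the largest index at which two subsets differ, their sums differ by at least $\varepsilon$ in coordinate $j$. All these sums have maximum norm $O(k)$. Comparing volumes of balls in the row space gives

$$2^k\le(1+Mk/\varepsilon)^{mN+1}.$$

Hence $\varepsilon^{-1/\gamma_m}\le MN\log(1/\varepsilon)$, which implies (b). □

The next theorem matches the limiting exponents as $m\to\infty$.

**Theorem 3.2** *Let $S\subset\mathbb R^n$ be nonempty, compact, and convex. Let $K\subset\mathbb R^n\setminus S$ be nonempty and compact, and let $R$ be a nonexpansive retraction onto $S$. There is a constant $M$, depending only on $n$, $S$ and $K$, such that, for all $N>n$,*

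$$e_N^{\rm GP}\le M\,\frac{\log N}N,\qquad e_N^{\rm FB}\le M\,\frac{(\log N)^{9/2}}{N^{3/2}}.$$

*Proof* We may assume that $0\in S$ and that $K\cup S$ lies in the ball of radius $\rho$ about $0$. It suffices to treat large $N$. Both constructions below remain valid in any larger ambient space.

For $x\in K$ and $s\in S$,

$$\|x-s\|^2-\|P_Sx-s\|^2\ge\operatorname{dist}(K,S)^2>0.$$

So for a small fixed $c_0>0$, the map $y_x^0=(1-c_0)P_Sx$ has some margin $\sigma_0>0$.

In the first step, we treat the gradient-projection algorithm. By convexity of the squared norm, the map $(1-\varepsilon)Rx+\varepsilon y_x^0$ has margin $\varepsilon\sigma_0$. Apply Lemma 2.3 to it with $\delta=\varepsilon$, and then Lemma 2.2 with $A_j=I-P_{C_j}$. The resulting operator $A$ is the gradient of

$$g=\tfrac12\sum_j\eta^j\operatorname{dist}(\cdot,C_j)^2. \tag{3.11}$$

So $T=I-\nabla g$ is of the form (1.1). It has error $O(\varepsilon)$ in dimension $O(\varepsilon^{-1}\log(1/\varepsilon))$. This proves the first bound.

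In the second step, we construct curves that almost obey a monotone evolution. Take $\ell$, $W$ and $E$ from Lemma 2.4. For $x,x'\in K$, write $y=Rx$, $y'=Rx'$, $d=x-y$ and $d'=x'-y'$. Set

$$p_x(t)=\big(y+e^{-t}d,\ \ e^{-t/2}\,d\otimes W(t)\big)\qquad(0\le t\le2\ell).$$

These curves lie in a space $X_1\supset\mathbb R^n$ of dimension $O(\varepsilon^{-2/3}\ell)$. We have $p_x(0)=x$. Since $W$ is bounded by (2.7), we also have $\|p_x(2\ell)-y\|=O(\varepsilon)$.

Put $\tilde E=e^{-(t+t')/2}E$. For $t\le t'$, direct expansion gives

$$\begin{aligned}D:=\|p_x(t)-p_{x'}(t')\|^2={}&\|y-y'\|^2+(e^{-t}-e^{-t'})\big(\|x-y'\|^2-\|y-y'\|^2\big)\\&+e^{-t'}\big(\|x-x'\|^2-\|y-y'\|^2\big)\\&+\|d\|^2\tilde E(t,t)+\|d'\|^2\tilde E(t',t')-2\langle d,d'\rangle\tilde E(t,t').\end{aligned}$$

Both differences of squared distances are nonnegative, because $R$ is a nonexpansive retraction. So only the last line can contribute positively to $\partial D$. Let

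$$a(t)=e^{-t}\Big(1+\frac1{t+\varepsilon}\Big).$$

This function is decreasing and is at least $\varepsilon^2$ on $[0,2\ell]$. By (2.7),

$$\partial D\le M\varepsilon\ell\,a(t). \tag{3.12}$$

The same computation with $x'=s\in S$, so that $d'=0$, gives

$$\frac d{dt}\|p_x(t)-s\|^2\le M\varepsilon\ell\,a(t). \tag{3.13}$$

We need a finer bound when $t'$ is close to $t$. At $t'=t$, the last line of $D$ is $\|d-d'\|^2\tilde E(t,t)$, so there $\partial D\le M\varepsilon\ell\,a(t)\|x-x'\|^2$. In general,

$$\partial D=2\langle\dot p_x(t)-\dot p_{x'}(t'),p_x(t)-p_{x'}(t')\rangle,$$

and $p$ and $\dot p$ are $O(\varepsilon^{-2})$-Lipschitz in $(x,t)$. Moving $t'$ from $t$ to $t+h$ therefore changes $\partial D$ by at most

$$M\varepsilon^{-4}\big(h\|x-x'\|+h^2\big)\le M\varepsilon\,a(t)\big(\|x-x'\|^2+\varepsilon^{-14}h^2\big).$$

Together with (3.12), this yields

$$\partial D\le M\varepsilon\ell\,a(t)\,\Theta,\qquad\Theta:=\|x-x'\|^2+\min\{1,\varepsilon^{-14}(t'-t)^2\}. \tag{3.14}$$

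In the third step, we add coordinates whose decay absorbs (3.13) and (3.14). Choose $J=O(\ell)$ with $2^J\ge2\ell\varepsilon^{-7}$, and put

$$f_x(t)=\Big(x,\ \sqrt{4\rho^2-\|x\|^2},\ \big(e^{i2^jt/(2\ell)}\big)_{0\le j\le J}\Big).$$

The squared norm of $f_x(t)$ is a constant of order $\ell$. By considering the largest $j\le J$ with $2^j(t'-t)\le2\ell$, we find $\|f_x(t)-f_{x'}(t')\|^2\ge c\,\Theta$.

Let $\lambda$ run over the powers of two in $[1,1/\varepsilon]$, and set

$$u_x(t)=\frac{c_1}\ell\big(e^{-\lambda t/2}f_x(t)\big)_\lambda.$$

These curves lie in a space $U$ of dimension $O(\ell^2)$. Put $b=\sqrt{\sigma_0/8}$. For a small constant $c_1$, we have $\|u_x(t)\|\le be^{-t/2}$, and $x\mapsto u_x(0)$ is $b$-Lipschitz.

The inner product $\langle f_x(t),f_{x'}(t')\rangle$ is unchanged by a common shift of $t$ and $t'$. So $\partial$ multiplies the squared distance in the $\lambda$ component by $-\lambda$. If $\|f\|=\|f'\|$ and $r,r'\ge0$, then

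$$\|rf-r'f'\|\ge\tfrac12(r+r')\|f-f'\|.$$

Moreover, $\sum_\lambda\lambda e^{-\lambda t}\ge c\,a(t)$, as one sees from the largest $\lambda\le\max\{1,1/(t+\varepsilon)\}$. It follows that

$$\partial\|u_x(t)-u_{x'}(t')\|^2\le-c\ell^{-2}a(t)\,\Theta,\qquad\frac d{dt}\|u_x(t)\|^2\le-c\ell^{-2}a(t). \tag{3.15}$$

Let $\mu=M_2\varepsilon\ell^3$ with $M_2$ large; for small $\varepsilon$ we have $\mu<1$. Give $X_1\times U$ the squared norm $(1-\mu)\|p\|^2+\mu\|u\|^2$. By (3.13)–(3.15), the curves $z_x=(p_x,u_x)$ satisfy

$$\partial\|z_x(t)-z_{x'}(t')\|^2\le-c_\varepsilon\big(\|x-x'\|^2+(t'-t)^2\big),\qquad\frac d{dt}\|z_x(t)-(s,0)\|^2\le-c_\varepsilon$$

for some $c_\varepsilon>0$. The velocity $\dot z$ is bounded and Lipschitz in $(x,t)$. Hence the assignment

$$z_x(t)\mapsto-\dot z_x(t),\qquad(s,0)\mapsto0\quad(s\in S)$$

is well defined and inverse strongly monotone. By Lemma 2.1(iii), it extends to an ism operator $A_*$ on $X_1\times U$.

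In the fourth step, we create the initial values $u_x(0)$. Let $S'=S\times\{u\in U:\|u\|\le b\}$. The map $x\mapsto(y_x^0,u_x(0))$ from $K$ to $S'$ has margin $\sigma_0-4b^2=\sigma_0/2$. Lemma 2.3 gives sets $C_1\supset\dots\supset C_q=S'$ whose projections realize this map within $\varepsilon$. They lie in a space $X_2\supset\mathbb R^n\times U$ of dimension $O(\ell^3)$.

Give $X=X_1\times X_2$ the weights $1-\mu$ and $\mu$ as above. Embed $\mathbb R^n$, and with it $S$, isometrically by $x\mapsto(x,x)$. Extend $A_*$ to $X$ by composing it with the orthogonal projection onto $X_1\times U$. We apply Lemma 2.2 to the following operators, in this order.

1. The operators $I-P_{X_1\times C_j}$ move $(x,x)$ to within $O(\varepsilon)$ of $\big(x,(y_x^0,u_x(0))\big)$.
2. The operator $A_*$ generates the curve $\big(p_x(t),(y_x^0,u_x(t))\big)$. This curve lies in $X_1\times S'$, where the earlier operators vanish. It ends within $O(\varepsilon)$ of $(Rx,y_x^0)$.
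3. The operator $I-P_S$ moves $(Rx,y_x^0)$ along a segment towards the embedded point $(1-\mu)Rx+\mu y_x^0$. This segment lies in $S\times S$, where all earlier operators vanish.

We obtain a $1$-ism operator $A$ with $A^{-1}0=S$. The mapping $T=I-A$ is of the form (1.2), with $B=0$. It has error $O(\varepsilon\ell^3)$ in dimension $O(\varepsilon^{-2/3}\ell)$. Taking $\varepsilon$ to be a large multiple of $(N^{-1}\log N)^{3/2}$ proves the second bound. □

Together, the two theorems separate the two problems.

**Theorem 3.3** *For the data $(S_m,K_m,R_m)$ and all $N>3$,*

$$\frac{e_N^{\rm GP}}{e_N^{\rm FB}}\ge c(m)\,\frac{N^{3/2-\gamma_m}}{(\log N)^6}.$$

*In particular, the ratio tends to infinity already for $m=8$. For each $\eta>0$ there is an $m$ for which it exceeds $N^{1/2-\eta}$ for all large $N$.*

*Proof* Divide the bound of Theorem 3.1(b) by the second bound of Theorem 3.2, and use $\gamma_m<3/2$ and $\gamma_m\to1$. □

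We next give applications to three other algorithms. The first is the CQ algorithm [19] for the split feasibility problem. This problem asks for $x\in C$ with $Fx\in Q$, where $F\ne0$ is linear and $C$ and $Q$ are closed and convex.

**Theorem 3.4** *Define the error as in (1.3), with $T$ in one of the following classes.*

(i) *The CQ mappings $P_C(I-\beta F^*(I-P_Q)F)$ of consistent split feasibility problems, with $0<\beta\le1/\|F\|^2$ and no restriction on the dimension of the target space of $F$.*

(ii) *The mappings $(I+V)/2$ with $V$ nonexpansive, or equivalently the resolvents of maximal monotone operators.*

(iii) *The compositions $P_C(I-\beta\nabla g)J_r(I-rA)$ of (1.1) and (1.2), for two problems with a common solution.*

*For class (i), the lower bound of Theorem 3.1(b) and the first upper bound of Theorem 3.2 hold. For classes (ii) and (iii), the lower bound of Theorem 3.1(a) and the second upper bound of Theorem 3.2 hold.*

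*Proof* A CQ mapping is of the form (1.1) with $g(x)=\frac12\|Fx-P_QFx\|^2$. Conversely, (3.11) has this form, with $Fx=(\eta^{j/2}x)_j$ and $Q=\prod_j\eta^{j/2}C_j$. Here $\|F\|\le1$ for small $\eta$.

The mappings in (ii) are $\frac12$-averaged, and those in (iii) are $\frac45$-averaged. Both classes contain $I-A$ for every $1$-ism operator $A$ with a zero. □

**Remark 3.1** The forward-backward lower bound needs a restriction on the step size. The operator $A=I-R$ is $\frac12$-ism. With $B=0$ and the critical step $r=2\alpha=1$, we get $T=T^\infty=R$ in $\mathbb R^n$ itself. Theorem 3.1(a) still applies whenever $r/\alpha$ is at most a fixed number smaller than $2$, since the averagedness constant then stays away from $1$ [2].

## 4 Conclusion

The limit map of an unregularized algorithm is always a nonexpansive retraction, but in a fixed dimension it obeys further restrictions. We measured them for compact convex solution sets, compact sets of starting points disjoint from them, and constant steps at most half the critical value. The worst-case exponent is $1$ for constrained convex minimization and $3/2$ for zeros of the sum of two operators. The composite step of [1], with its regularizing terms removed, has exponent $3/2$.

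The lower bounds approach these exponents along a sequence of examples. We have not determined the exact logarithmic factors, or the rates when the starting points may approach the solution set.
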